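\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PN}{\hat{\P}_N}
\newcommand{\QN}{\hat{\mathcal{Q}}_N}
\newcommand{\Mart}{\mathcal{M}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\prob}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lem}[Theorem]{Lemma}
\newtheorem{Ass}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}[Theorem]{Remark}
\newtheorem{Ex}[Theorem]{Example}

\begin{document}
\title[Consistency of superhedging price estimators]{A short proof of consistency for robust estimators of superhedging prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

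\begin{abstract}
Ob{\l}\'oj and Wiesel estimate the superhedging price of a claim by maximising its expectation over martingale measures which have density at most $k_N$ relative to some element of a $p$-Wasserstein ball of radius $\epsilon_N$ around the empirical measure. We give an elementary proof of their consistency theorem. The lower bound comes from separating a polytope from a half-line, and the upper bound from integrating one pointwise inequality. The only limit theorem used is the law of large numbers for indicator functions. The proof gives almost sure convergence, without moment or mixing conditions, whenever $k_N\to\infty$ and $k_N\epsilon_N^p\to0$. Neither of these two conditions can be relaxed.
\end{abstract}

\maketitle

\section{Introduction}

An agent who has sold a claim needs to know how much capital, suitably invested, will cover it. The answer depends on the law of asset returns, which she sees only through historical data. Take one trading period and $d$ assets, whose vector of gross returns $r$ has law $\P$ on $\R^d_+=[0,\infty)^d$. The capital required for a payoff $g:\R^d_+\to\R$ is the \emph{superhedging price}
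\begin{equation}\label{eq:price}
\pi^\P(g):=\inf\{x\in\R \mid \exists H\in\R^d:\ x+H\cdot(r-1)\ge g(r)\ \ \P\text{-a.s.}\}.
\end{equation}
The market is free of arbitrage, written NA$(\P)$, if $H\cdot(r-1)\ge0$ $\P$-a.s.\ implies $H\cdot(r-1)=0$ $\P$-a.s. A probability measure $\Q$ on $\R^d_+$ is a martingale measure, written $\Q\in\Mart$, if $\E_\Q[r]=1$.

Ob{\l}\'oj and Wiesel \cite{OW} studied how to recover $\pi^\P(g)$ from observed returns $r_1,\dots,r_N$ with empirical measure $\PN=\frac1N\sum_{i=1}^N\delta_{r_i}$. They found that the \emph{plugin estimator} $\hat\pi_N(g):=\pi^{\PN}(g)$ is consistent but not robust. Their central proposal is to use instead
\begin{equation}\label{eq:estimator}
\begin{split}
\pi_{\QN}(g)&:=\sup_{\Q\in\QN}\E_\Q[g],\\
\QN&:=\{\Q\in\Mart\mid \Q\le k_N\nu\text{ for some }\nu\text{ with }\Wc^p(\nu,\PN)\le\epsilon_N\},
\end{split}
\end{equation}
where $\epsilon_N\to0$ and $k_N\to\infty$. Their main theorem, \cite[Theorem 3.6]{OW}, states that this estimator is consistent for a suitable choice of the two sequences. Our aim is to prove that theorem from first principles.

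The proof in \cite{OW}, which is the only one we know of, starts by placing $\P$ inside the Wasserstein ball with high probability. This requires the estimates of Fournier and Guillin \cite{FG}, and a variant of them for Markov chains. The lower bound on the estimator then follows from the pricing-hedging duality and R\'asonyi's theorem \cite{Ras} on martingale measures with bounded densities. The upper bound is short for Lipschitz claims. For bounded continuous claims it passes through a minimax representation of an auxiliary estimator on a cube, bounds on the resulting strategies, a modification of these strategies and a Lipschitz approximation of the claim.

We avoid these steps by never asking whether the ball contains $\P$. For the lower bound the centre of the ball is enough. Given $x<\pi^\P(g)$, we find finitely many sets of positive probability such that, once the sample has visited all of them, some mixture of the conditional empirical measures on these sets is a martingale measure which prices $g$ at $x$ or more. For the upper bound it is enough that the sample lies in the support of $\P$. As in the Lipschitz case of \cite{OW}, we fix one superhedge and bound its shortfall by a transport cost. The same argument covers bounded continuous claims once we add to the hedge a small amount of cash and of each stock, since this absorbs any bounded error far from the origin.

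The tools are classical. Separation in the span of the support is the usual route to the one-period fundamental theorem of asset pricing, see \cite{DMW} and \cite[Chapter 1]{FS}. Compactness of the sphere of normalised strategies underlies the quantitative no-arbitrage condition of \cite{RS}, and a finite cover of this sphere is used, for example, in \cite{BCI}. A similar half-space argument shows that the mean eventually lies in the convex hull of a sample, see Owen \cite{Owen}; sharp bounds for that problem are given in \cite{HLO}. Penalising a claim by the distance to a set of scenarios appears in \cite{HO}. On the statistical side, Cascos and L\'opez-D\'iaz \cite{CL} prove convergence of the sets $\{\Q\mid\Q\le k\PN\}$ for fixed $k$, without a martingale constraint. Bartl and Tangpi \cite{BT} estimate hedged risk measures over a bounded set of strategies, also without using Wasserstein convergence rates.

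Section \ref{sec:plugin} contains the lemma behind the lower bound, which also yields consistency of the plugin estimator. Section \ref{sec:wass} contains the main theorem, the lemma behind the upper bound and two examples on sharpness. The two lemmas are proved in Appendix \ref{sec:app}. No result of \cite{OW} is used.

\noindent\textbf{Notation.}
The Borel probability measures on $\R^d_+$ are denoted by $\prob(\R^d_+)$, and $\Gamma$ is the closed support of $\P$. For $\Q,\nu\in\prob(\R^d_+)$ the inequality $\Q\le k\nu$ is meant setwise, so it is equivalent to $\Q\ll\nu$ with $\|d\Q/d\nu\|_\infty\le k$. The norm $|\cdot|$ is Euclidean, and $\Wc^p(\nu,\mu)^p$ is the infimum of $\int|r-s|^p\,\gamma(dr,ds)$ over couplings $\gamma$ of $\nu$ and $\mu$. We write $1$ also for the vector $(1,\dots,1)$, and $\P^\infty$ for the law of the sequence $(r_i)_{i\ge1}$. Limits are taken in $[-\infty,\infty]$, and $\sup\emptyset=-\infty$.

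\section{The plugin estimator}\label{sec:plugin}

We begin with martingale measures carried by the sample itself.

\subsection{Consistency}
Our only requirement on the data is the following.

\begin{Ass}\label{ass}
For each Borel set $A\subseteq\R^d_+$:
\begin{enumerate}
\item $\PN(A)\to\P(A)$ $\P^\infty$-a.s.;
\item if $\P(A)=0$, then $\P^\infty$-a.s.\ no $r_i$ belongs to $A$.
\end{enumerate}
\end{Ass}

\begin{Theorem}\label{thm:plugin}
Suppose that NA$(\P)$ and Assumption \ref{ass} hold, and let $g:\R^d_+\to\R$ be Borel. Then $\hat\pi_N(g)\to\pi^\P(g)$ $\P^\infty$-a.s.
\end{Theorem}

\begin{Rem}\label{rem:markov}
By Birkhoff's ergodic theorem, Assumption \ref{ass} holds for every stationary ergodic sequence with marginal $\P$, and in particular for i.i.d.\ data. It also holds for an ergodic Markov chain with invariant law $\P$ and initial law $\P_1\ll\P$. Indeed, the law of this chain has density $(d\P_1/d\P)(r_1)$ with respect to the law of the stationary chain, so it inherits all almost sure statements. This covers the data of \cite[Theorem 2.1]{OW} and both cases of \cite[Assumption 3.5]{OW}.
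\end{Rem}

\subsection{Martingale measures on the sample}
The next lemma is deterministic. It reduces a lower bound on the price to a condition on the masses of finitely many sets.

\begin{Lem}\label{lem:lower}
Suppose that NA$(\P)$ holds, that $g$ is Borel and that $x<\pi^\P(g)$ is a real number. There are Borel sets $A_1,\dots,A_m$, each of positive $\P$-measure, with the following property. If $\mu\in\prob(\R^d_+)$ and $k\in(0,\infty)$ satisfy $k\mu(A_j)\ge1$ for all $j$, then there is $\Q\in\Mart$ with
\[
\Q\le k\mu\qquad\text{and}\qquad\E_\Q[g]\ge x.
\]
\end{Lem}

For $\mu=\P$ this is the non-trivial half of the pricing-hedging duality, for absolutely continuous martingale measures with bounded densities. We apply it with $\mu=\PN$.

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
For rational $y>\pi^\P(g)$, choose $H$ with $y+H\cdot(r-1)\ge g(r)$ outside a $\P$-null set. The sample avoids this set a.s., so $\hat\pi_N(g)\le y$ for all $N$. For rational $x<\pi^\P(g)$, take the sets $A_j$ of Lemma \ref{lem:lower}. Almost surely $\min_j\PN(A_j)>0$ for large $N$, so there is $\Q\in\Mart$ with $\Q\ll\PN$ and $\E_\Q[g]\ge x$. Integrating any $\PN$-a.s.\ superhedging inequality against $\Q$ gives $\hat\pi_N(g)\ge x$.
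\end{proof}

The statement of \cite[Theorem 2.1]{OW} does not list NA$(\P)$ among its hypotheses, but the condition cannot simply be left out.

\begin{Ex}
Let $g=0$ and let the data be i.i.d.\ and uniform on $[1,2]$. Letting $r\downarrow1$ in \eqref{eq:price} shows that $\pi^\P(g)=0$. However, $\min_{i\le N}r_i>1$ a.s., so any initial capital superhedges on the sample if $H$ is large. Thus $\hat\pi_N(g)=-\infty$ for every $N$.
\end{Ex}

\section{The Wasserstein estimator}\label{sec:wass}

\subsection{Consistency}
We turn to the estimator \eqref{eq:estimator} and to the main theorem.

\begin{Theorem}\label{thm:main}
Suppose that NA$(\P)$ and Assumption \ref{ass} hold. Let $p\in[1,\infty)$ and let $g$ be Lipschitz, or bounded and continuous. If $\epsilon_N\ge0$ and $k_N\in(0,\infty)$ satisfy
\begin{equation}\label{eq:tuning}
k_N\to\infty\qquad\text{and}\qquad k_N\epsilon_N^p\to0,
\end{equation}
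then $\pi_{\QN}(g)\to\pi^\P(g)$, both $\P^\infty$-a.s.\ and in $\P^\infty$-probability.
\end{Theorem}

\begin{Rem}
Theorem \ref{thm:main} contains \cite[Theorem 3.6]{OW}. There, NA$(\P)$ holds and $g$ is Lipschitz and bounded below, or bounded and continuous. The data are i.i.d.\ or Markov as in Remark \ref{rem:markov}, subject to further integrability and mixing conditions. The radii $\epsilon_N=\epsilon_N(\beta_N)\to0$ are explicit confidence radii for $\Wc^p(\P,\PN)$ with error probabilities $\beta_N\to0$, and $k_N\epsilon_N\to0$. The requirement $k_N\to\infty$ is imposed where the estimator is introduced, in \cite[Section 1]{OW}. Since $k_N\epsilon_N^p\le k_N\epsilon_N$ once $\epsilon_N\le1$, condition \eqref{eq:tuning} holds. The conclusion in \cite{OW} is convergence in probability, and almost sure convergence if $\sum_N\beta_N<\infty$. We see that this summability is not needed.
\end{Rem}

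The remaining ingredient is again deterministic. It says that a martingale measure can overprice $g$ only by moving mass away from the support $\Gamma$.

\begin{Lem}\label{lem:upper}
Let $g$ be Lipschitz, or bounded and continuous, and let $y>\pi^\P(g)$ be a real number. There is $C\in[0,\infty)$ such that
\[
\E_\Q[g]\le y+C\,\E_\Q[\dist(r,\Gamma)]\qquad\text{for all }\Q\in\Mart.
\]
\end{Lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $x<\pi^\P(g)$ and take the sets $A_j$ of Lemma \ref{lem:lower}. Since $k_N\to\infty$ and $\PN(A_j)\to\P(A_j)>0$, almost surely the event
\[
E_N:=\{k_N\PN(A_j)\ge1\text{ for }j=1,\dots,m\}
\]
occurs for all large $N$. On $E_N$ the lemma gives $\Q\in\Mart$ with $\Q\le k_N\PN$ and $\E_\Q[g]\ge x$. Taking $\nu=\PN$ in \eqref{eq:estimator} shows that $\Q\in\QN$, so $\pi_{\QN}(g)\ge x$.

Now fix $y>\pi^\P(g)$. Almost surely all $r_i$ lie in $\Gamma$. Let $\Q\in\QN$, with $\nu$ as in \eqref{eq:estimator}. Under any coupling $\gamma(dr,ds)$ of $\nu$ and $\PN$ we have $\dist(r,\Gamma)\le|r-s|$ $\gamma$-a.s. Together with Jensen's inequality this gives
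\[
\big(\E_\Q[\dist(r,\Gamma)]\big)^p\le\E_\Q[\dist(r,\Gamma)^p]\le k_N\E_\nu[\dist(r,\Gamma)^p]\le k_N\epsilon_N^p.
\]
By Lemma \ref{lem:upper}, almost surely $\pi_{\QN}(g)\le y+C(k_N\epsilon_N^p)^{1/p}$ for all $N$, and the right-hand side tends to $y$.

Letting $x$ and $y$ run through the rationals proves almost sure convergence. As $\P^\infty(E_N)\to1$, the same two bounds give convergence in probability.
\end{proof}

\subsection{The radius and the density bound}
Consistency puts no lower bound on $\epsilon_N$, and even $\epsilon_N=0$ is allowed. Confidence radii remain relevant when one also wants the estimator to converge from above, as in \cite[Corollary 3.7]{OW}.

The two examples below show that \eqref{eq:tuning} is necessary if the estimator is to be consistent for all $\P$ and $g$ in Theorem \ref{thm:main}. In both, $d=1$, the data are i.i.d.\ and $g(r)=|r-1|\wedge1$. We may assume $k_N\ge1$, because $\QN$ is empty otherwise.

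\begin{Ex}[$k_N\epsilon_N^p\to0$ is necessary]
Let $\P=\delta_1$, so that $\PN=\delta_1$ and $\pi^\P(g)=0$. Put $t_N=(k_N^{1/p}\epsilon_N)\wedge1$ and
\[
\Q_N=\tfrac12(\delta_{1-t_N}+\delta_{1+t_N}),\qquad \nu_N=k_N^{-1}\Q_N+(1-k_N^{-1})\delta_1.
\]
Then $\Q_N\in\Mart$, $\Q_N\le k_N\nu_N$ and $\Wc^p(\nu_N,\delta_1)=k_N^{-1/p}t_N\le\epsilon_N$. Hence $\pi_{\QN}(g)\ge t_N$. Consistency thus forces $k_N\epsilon_N^p\to0$, and in particular $\epsilon_N\to0$.
\end{Ex}

\begin{Ex}[$k_N\to\infty$ is necessary]
Suppose that $\epsilon_N\to0$ and that $k_N\le k<\infty$ along a subsequence. Put $\alpha=1/(2k)$ and $\P=\frac\alpha2(\delta_0+\delta_2)+(1-\alpha)\delta_1$. Then NA$(\P)$ holds and $\pi^\P(g)=1$. Since $g$ is non-negative and $1$-Lipschitz, along the subsequence
\[
\pi_{\QN}(g)\le k\big(\E_{\PN}[g]+\epsilon_N\big)\to k\alpha=\tfrac12\qquad\P^\infty\text{-a.s.}
\]
\end{Ex}

\appendix
\section{Remaining proofs}\label{sec:app}

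\subsection{Proof for Section \ref{sec:plugin}}
We use the separation theorem in its basic form: if $B$ and $B'$ are disjoint non-empty convex subsets of a finite-dimensional Euclidean space $V$, there is a unit vector $v\in V$ with $v\cdot z\le v\cdot z'$ for all $z\in B$ and $z'\in B'$.

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $L\subseteq\R^d$ be the linear span of $\Gamma-1$ and put $V=L\times\R$. Define
\[
Y(r)=(r-1,\,g(r)-x),\qquad U=\{u=(H,a)\in V\mid |u|=1,\ a\ge0\}.
\]
Then $Y$ maps $\Gamma$ into $V$, and $U$ is compact and non-empty.

We first claim that $\P(u\cdot Y>0)>0$ for every $u=(H,a)\in U$. Otherwise $H\cdot(r-1)+a(g(r)-x)\le0$ $\P$-a.s. If $a>0$, the strategy $-H/a$ superhedges $g$ from capital $x$, contradicting $x<\pi^\P(g)$. If $a=0$, then NA$(\P)$ gives $H\cdot(r-1)=0$ $\P$-a.s., and hence on $\Gamma$. So $H\in L$ is orthogonal to $L$, contradicting $|u|=1$.

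Consequently, for each $u\in U$ there is an integer $n=n(u)\ge1$ such that
\[
A_u=\{r\in\Gamma\mid u\cdot Y(r)>1/n,\ |Y(r)|\le n\}
\]
has positive $\P$-measure. For every $v$ in the ball $\{|v-u|<1/n^2\}$ we have $v\cdot Y>0$ on $A_u$. Finitely many of these balls cover $U$; let $A_1,\dots,A_m$ be the corresponding sets. Then $Y$ is bounded on each $A_j$, and
\begin{equation}\label{eq:cover}
\text{for every }v\in U\text{ there is }j\text{ such that }v\cdot Y>0\text{ on }A_j.
\end{equation}

Given $\mu$ and $k$ as in the statement, put $\mu_j=\mu(\,\cdot\mid A_j)$ and $z_j=\E_{\mu_j}[Y]\in V$. Note that $\mu_j\le k\mu$. Suppose that the convex hull of $z_1,\dots,z_m$ misses the half-line $\{0\}\times[0,\infty)$. Separation gives a unit vector $v=(H,a)\in V$ with $v\cdot z_j\le at$ for all $j$ and all $t\ge0$. Letting $t\to\infty$ shows that $a\ge0$, so $v\in U$. Taking $t=0$ shows that $\E_{\mu_j}[v\cdot Y]\le0$ for all $j$, which contradicts \eqref{eq:cover}.

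Hence some convex combination $\sum_j\lambda_jz_j$ lies on the half-line. The probability measure $\Q=\sum_j\lambda_j\mu_j$ then satisfies $\Q\le k\mu$, $\E_\Q[r]=1$ and $\E_\Q[g]\ge x$.
\end{proof}

\subsection{Proof for Section \ref{sec:wass}}
Returns are non-negative, so every $\Q\in\Mart$ satisfies $\E_\Q[|r|]\le\E_\Q[r^1+\dots+r^d]=d$. In particular, functions of at most linear growth are $\Q$-integrable.

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Choose $x<y$ and $H\in\R^d$ with $g(s)\le x+H\cdot(s-1)$ for $\P$-almost every $s$. By continuity this holds for all $s\in\Gamma$. Put $\delta=(y-x)/(1+d)$. There is $K\ge0$ such that
\begin{equation}\label{eq:modulus}
g(r)-g(s)\le\delta(1+|r|)+K|r-s|\qquad\text{for all }r,s\in\R^d_+.
\end{equation}
This is clear if $g$ is Lipschitz. If $g$ is continuous and $|g|\le M$, uniform continuity on compact sets gives $\eta\in(0,1]$ such that $g(r)-g(s)\le\delta$ whenever $|r|\le2M/\delta$ and $|r-s|\le\eta$. With $K=2M/\eta$, the right-hand side of \eqref{eq:modulus} is at least $2M$ for all other pairs $(r,s)$.

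For $r\in\R^d_+$, apply \eqref{eq:modulus} with $s$ a point of $\Gamma$ nearest to $r$. This gives
\[
g(r)\le x+H\cdot(r-1)+\delta(1+|r|)+(K+|H|)\dist(r,\Gamma).
\]
Integrate against $\Q\in\Mart$. The term $H\cdot(r-1)$ has mean zero and $x+\delta(1+d)=y$, so the claim holds with $C=K+|H|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT} D.~Bartl and L.~Tangpi. Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479, 2020.

\bibitem{BCI} A.~Boistard, L.~Carassus and S.~Issaoui. Robust no-arbitrage under projective determinacy. arXiv:2504.00158, 2025.

\bibitem{CL} I.~Cascos and M.~L\'opez-D\'iaz. Consistency of the $\alpha$-trimming of a probability. Applications to central regions. \emph{Bernoulli}, 14(2):580--592, 2008.

\bibitem{DMW} R.~C. Dalang, A.~Morton and W.~Willinger. Equivalent martingale measures and no-arbitrage in stochastic securities market models. \emph{Stochastics Stochastics Rep.}, 29(2):185--201, 1990.

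\bibitem{FS} H.~F\"ollmer and A.~Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, third edition, 2011.

\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738, 2015.

\bibitem{HLO} S.~Hayakawa, T.~Lyons and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

\bibitem{HO} Z.~Hou and J.~Ob{\l}\'oj. Robust pricing--hedging dualities in continuous time. \emph{Finance Stoch.}, 22(3):511--567, 2018.

\bibitem{OW} J.~Ob{\l}\'oj and J.~Wiesel. Robust estimation of superhedging prices. \emph{Ann. Statist.}, 49(1):508--530, 2021. Statement numbers refer to arXiv:1807.04211, version of April 2020.

\bibitem{Owen} A.~Owen. Empirical likelihood ratio confidence regions. \emph{Ann. Statist.}, 18(1):90--120, 1990.

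\bibitem{Ras} M.~R\'asonyi. A note on martingale measures with bounded densities. \emph{Proc. Steklov Inst. Math.}, 237:203--207, 2002.

\bibitem{RS} M.~R\'asonyi and {\L}.~Stettner. On utility maximization in discrete-time financial market models. \emph{Ann. Appl. Probab.}, 15(2):1367--1395, 2005.

\end{thebibliography}

\end{document}
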